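\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algpseudocode,algorithm}
\usepackage{fullpage}

\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\hS}{\hat S}
\newcommand{\ii}{^{(i)}}
\newcommand{\plo}{\underline{p}}
\newcommand{\pup}{\overline{p}}
\newcommand{\emax}{\eta_{\max}}
\newcommand{\Lp}[1]{\left\|#1\right\|_{L^p}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{On the High Probability Complexity of Parallel Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
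Tappenden, Tak\'a\v{c} and Richt\'arik asked whether one run of the parallel coordinate descent method (PCDM) solves a convex composite problem with an unbounded levelset, with probability $1-\rho$, in a number of iterations logarithmic in $1/\rho$. We show that in general it does not, and we locate the threshold. Consider partially separable problems, a doubly uniform sampling and an ESO parameter $\beta L$, and let $\eta$ be the number of sampled blocks in one coupled group. The worst-case dependence on $\rho$ is $O(\log\frac1\rho)$ if $\max\eta<2\beta$ and $O(\log^2\frac1\rho)$ if $\max\eta=2\beta$. Otherwise it is polynomial in $1/\rho$, already for a lasso problem with one equation. For $\tau$-nice samplings and the standard $\beta$ we determine the exponent within a factor of four, and asymptotically exactly in a sparse limit. The upper bounds follow from an $O(1/k)$ rate for higher moments of the error, which needs neither monotonicity nor a bounded levelset. For $\tau$-nice samplings, under partial separability or a spectral bound, it also shows that raising $\beta$ to order $\log\frac1\rho$ restores logarithmic complexity in a single run. The product $\beta\log\frac1\rho$ paid by multiple runs then becomes a sum.
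\end{abstract}

\section{Introduction}

On a very large problem a randomized method is usually run once, so it matters how likely that run is to succeed. We study this question for the parallel coordinate descent method (PCDM) of Richt\'arik and Tak\'a\v{c} \cite{RT16}, applied to
\begin{equation}\label{eq:P}
\min_{x\in\R^N}\ F(x)=f(x)+\Psi(x),
\end{equation}
with $f$ smooth and convex and $\Psi$ convex and block separable.

PCDM updates a random set of blocks, on average a fraction $\alpha$ of them. Its step-lengths come from an Expected Separable Overapproximation (ESO) with a parameter $v$. The ESO controls the interference between the updates only on average. This permits long steps, but an individual step may increase $F$. Tappenden, Tak\'a\v{c} and Richt\'arik \cite{TTR} proved that nevertheless
\begin{equation}\label{eq:TTR}
\Exp[F(x_k)-F_*]\le\frac{\Delta}{1+\alpha k},\qquad \Delta:=\tfrac12\|x_0-x_*\|_v^2+F(x_0)-F_*,
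\end{equation}
with no assumption on the levelset $\{x:F(x)\le F(x_0)\}$. By Markov's inequality, $\Delta/(\alpha\epsilon\rho)$ iterations give accuracy $\epsilon$ with probability $1-\rho$.

Without strong convexity, they could replace $1/\rho$ by $\log(1/\rho)$ in two ways. One is to keep the best of several runs. The other is to assume a bounded levelset and, unless the ESO is monotonic, reject the steps that leave it. At the end of their Section~5 they ask whether a single run achieves $\log(1/\rho)$ when the levelset is unbounded. This paper answers that question.

\subsection{Brief literature review}

High probability bounds for serial coordinate descent were given by Nesterov \cite{Nes}, Richt\'arik and Tak\'a\v{c} \cite{RT14}, and Lu and Xiao \cite{LX}. For convex problems, their logarithmic single-run bounds use the radius of the levelset or regularize the objective. The potential behind \eqref{eq:TTR}, a squared distance plus a function gap, comes from \cite{Nes,LX}, and we use a reweighted form of it.

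Parallel updates were analyzed in \cite{BKBG} and, through the ESO, in \cite{RT16}. Spectral step-lengths appear in \cite{Hydra,QR}, and step-lengths that always decrease $F$ in \cite{RT16,NC}. Salzo and Villa \cite{SV} proved almost sure convergence of the iterates and an $o(1/k)$ rate in expectation. Example~8 of \cite{TTR} shows that the recursion leading to \eqref{eq:TTR} cannot yield better than $1/\rho$, but the sequence in that example is not generated by PCDM. The same factor appears in recent single-run bounds for related methods \cite{OPT}. Higher moments of linear iterations, such as randomized Gauss--Seidel, are studied in \cite{ACHLR}.

It is classical that products of random factors create power laws \cite{Kes,Gol}. This has been used to explain heavy tails in stochastic gradient descent \cite{GSZ,HM}. Closest in spirit to our results, Durmus et al.\ \cite{Dur} show that linear stochastic approximation has only polynomial concentration in general, of an order that grows as the step shrinks. These works concern recursions driven by additive noise. The noise in PCDM vanishes at the solution, and on strongly convex problems its complexity is logarithmic in $1/\rho$ \cite{TTR}. Our lower bound needs a second effect: a short burst of growth displaces the iterate along a nearly flat direction, from which it returns slowly.

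\subsection{Summary of contributions}

\begin{enumerate}
\item \textbf{An $O(1/k)$ rate for higher moments.} We attach to the ESO a \emph{tail profile}, which measures how often and how far the overapproximation fails. Under an integral condition on the profile, the $L^p$ norm of the error obeys a bound like \eqref{eq:TTR}, with the same coefficient of $\|x_0-x_*\|_v^2$ (Theorem~\ref{thm:main}).

\item \textbf{A negative answer, with an exact threshold.} Let $f$ be partially separable of degree $\omega$, let the sampling be doubly uniform, and let $v=\beta L$ with $\beta$ at least the standard value $\beta_0$ of \cite{RT16}. Let $\emax$ be the largest number of blocks that can be sampled from a group of $\omega$. The worst-case dependence on $1/\rho$ is polylogarithmic if and only if $\emax\le2\beta$; see Table~\ref{tab} and Theorem~\ref{thm:tri}. Above the threshold, polynomial dependence occurs even for one fixed problem, a fixed accuracy and the best iterate (Theorem~\ref{thm:lower}).

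\item \textbf{The exponent.} Above the threshold, two scalar equations bracket the exponent. For $\tau$-nice samplings and $\beta=\beta_0$ their roots $\plo\le\pup$ differ by a factor of at most four. Both are $(0.921\ldots+o(1))\beta_0$ when $\omega,\tau=o(n)$ and $\omega\tau/n\to\infty$, where $n$ is the number of blocks (Theorem~\ref{thm:exp}).

\item \textbf{Logarithmic complexity in one run.} For $\tau$-nice samplings, under partial separability or a spectral bound, it suffices to take the larger of the standard $\beta$ and a constant multiple of $\log(1/\rho)$ (Theorem~\ref{thm:add}). No function values or restarts are needed.
\end{enumerate}

\begin{table}[h]\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}\hline
Setting & \cite{TTR} & Upper bound here & Lower bound here\\ \hline
$\emax<2\beta$ & $1/\rho$ & $\log(1/\rho)$ & $\log(1/\rho)$\\
$\emax=2\beta$ & $1/\rho$ & $\log^2(1/\rho)$ & $\log^2(1/\rho)$\\
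$\emax>2\beta$ & $1/\rho$ & $\rho^{-1/p}$ for all $1\le p<\plo$ & $\rho^{-1/\pup}$\\ \hline
\end{tabular}
\caption{The factor multiplying $1/\epsilon$ in the worst-case complexity of one run, up to constants, without levelset information. The first two lower bounds need the nondegeneracy conditions in Theorem~\ref{thm:tri}.}
\label{tab}
\end{table}

\subsection{Paper outline}

Section~\ref{sec:not} fixes notation. Section~\ref{sec:pcdm} describes PCDM and states the moment bound, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:hp} gives the upper and lower complexity bounds, and Section~\ref{sec:disc} evaluates the exponents and compares the results with \cite{TTR}. Tail profiles are derived in Appendix~\ref{sec:app}.

\section{Notation and assumptions}\label{sec:not}

\subsection{Block structure}

We write $\R^N=\R^{N_1}\times\dots\times\R^{N_n}$ with $n\ge2$. The $i$th block of $x$ is $x\ii$, the $i$th block of $\nabla f$ is $\nabla_if$, and $U_i$ embeds $\R^{N_i}$ in $\R^N$. For $S\subseteq\{1,\dots,n\}$ and $v\in\R^n_{++}$ let
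\[
x_{[S]}=\sum_{i\in S}U_ix\ii,\qquad \langle x,y\rangle_v=\sum_iv_i\langle x\ii,y\ii\rangle,\qquad \|x\|_v^2=\langle x,x\rangle_v .
\]
Each block carries the standard Euclidean norm. The block norms of \cite{TTR} reduce to this case by a linear change of variables within each block. We put $[y]_+=\max\{y,0\}$ and $\Lp{X}=(\Exp|X|^p)^{1/p}$.

\subsection{Assumptions}

The first assumption is always in force.

\begin{assumption}
The function $f$ is convex and differentiable, $\Psi(x)=\sum_i\Psi_i(x\ii)$ with each $\Psi_i$ proper, closed and convex, and $F$ has a minimizer $x_*$.
\end{assumption}

Set $F_*=F(x_*)$ and $D(x,h)=f(x+h)-f(x)-\langle\nabla f(x),h\rangle\ge0$. Some results use one of the next two assumptions, in which $L\in\R^n_{++}$.

\begin{assumption}[Partial separability of degree $\omega$]\label{as:ps}
We have $f=\sum_Jf_J$, a finite sum of differentiable convex functions, where $f_J$ depends only on the blocks in $J$ and $|J|\le\omega\le n$. Moreover $\|\nabla_if(x+U_it)-\nabla_if(x)\|\le L_i\|t\|$ for all $x,i,t$.
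\end{assumption}

\begin{assumption}[Spectral bound]\label{as:sp}
There are a matrix $M\succeq0$ with diagonal blocks $M_{ii}\preceq L_iI$ and a number $\sigma\in[1,n]$ such that $2D(x,h)\le h^TMh\le\sigma\|h\|_L^2$ for all $x,h$.
\end{assumption}

\section{Parallel coordinate descent method}\label{sec:pcdm}

Given $v\in\R^n_{++}$, define $h(x)\in\R^N$ by
\begin{equation}\label{eq:h}
h(x)\ii=\arg\min_t\Big\{\langle\nabla_if(x),t\rangle+\tfrac{v_i}2\|t\|^2+\Psi_i(x\ii+t)\Big\}.
\end{equation}

\begin{algorithm}[H]
\caption{PCDM \cite{RT16}}
\begin{algorithmic}[1]
\State \textbf{input:} $x_0\in\dom F$, a random set $\hS$, weights $v$
\For{$k=0,1,2,\dots$}
\State draw an independent copy $S_k$ of $\hS$
\State $x_{k+1}\gets x_k+h(x_k)_{[S_k]}$
\EndFor
\end{algorithmic}
\end{algorithm}

We write $\xi_k=F(x_k)-F_*$ and $r_k=\|x_k-x_*\|_v$.

\subsection{Step 3: Sampling}

The sampling $\hS$ is always \emph{uniform}: $\Prob(i\in\hS)=\alpha>0$ for all $i$. It is \emph{doubly uniform} if $\Prob(\hS=S)$ depends only on $|S|$, and \emph{$\tau$-nice} if in addition $|\hS|=\tau$.

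For a doubly uniform sampling define the \emph{overlap} $\eta=|\hS\cap\{1,\dots,\omega\}|$, and let $\emax$ be its largest possible value. Put
\[
\lambda=\Exp\eta=\alpha\omega,\qquad \beta_0=\Exp[\eta^2]/\lambda\ge1 .
\]
Let $\eta^*$ have the law $\Prob(\eta^*=j)=j\Prob(\eta=j)/\lambda$. If $|J|=\omega$ and $i\in J$, then by symmetry this is the law of $|\hS\cap J|$ given $i\in\hS$. Its mean is $\beta_0$. For a $\tau$-nice sampling,
\[
\beta_0=1+\frac{(\omega-1)(\tau-1)}{n-1},\qquad \emax=\min\{\omega,\tau\}.
\]

\subsection{Step 4: The step-length and its tail profile}

The function $f$ admits an \emph{ESO} with parameter $v$ if $\Exp D(x,h_{[\hS]})\le\frac\alpha2\|h\|_v^2$ for all $x,h$ \cite{RT16}. We refine this as follows.

\begin{definition}
A nonincreasing function $\pi:[0,\infty)\to[0,\infty)$ is a \emph{tail profile} of $(f,\hS,v)$ if, for all $x,h\in\R^N$ and $t\ge0$,
\begin{equation}\label{eq:prof}
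\Exp\Big[D(x,h_{[\hS]})-\tfrac t2\|h_{[\hS]}\|_v^2\Big]_+\le\tfrac\alpha2\,\pi(t)\,\|h\|_v^2 .
\end{equation}
\end{definition}

An ESO is exactly the statement that one can take $\pi(0)\le1$. The next result is proved in Appendix~\ref{sec:app}.

\begin{theorem}\label{thm:prof}\leavevmode
\begin{itemize}
\item[(i)] Every ESO has the tail profile $\pi(t)=[1-\alpha t]_+$.
\item[(ii)] Under Assumption~\ref{as:ps}, if $\hS$ is doubly uniform and $v=\beta L$, then $\pi(t)=\Exp[\eta^*/\beta-t]_+$ is a tail profile.
\item[(iii)] Let $\hS$ be $\tau$-nice. Suppose Assumption~\ref{as:sp} holds, or Assumption~\ref{as:ps} holds and $\sigma:=\omega$. Let $v=\beta L$ with $\beta\ge\beta_\sigma:=1+\frac{(\sigma-1)(\tau-1)}{n-1}$. Then there is a tail profile with $\pi\le1$ and $\pi(t)\le C_1e^{-\beta t/25}$ for $t\ge8/5$, where $C_1$ is an absolute constant.
\end{itemize}
\end{theorem}

At $t=0$, part (ii) gives the standard ESO $v=\beta_0L$ of \cite{RT16}.

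\subsection{Complexity of PCDM}

For $p\ge1$ let $\mu_p$ be the measure on $[1,\infty)$ with an atom of mass $p-1$ at $1$ and density $p(p-1)z^{p-2}$ on $(1,\infty)$. Direct integration gives
\begin{equation}\label{eq:mu}
\mu_p([1,z])=pz^{p-1}-1,\qquad \int[y-z]_+\,d\mu_p(z)=[y^p-y]_+\quad(y\ge0).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\hS$ be uniform and let $\pi$ be a tail profile of $(f,\hS,v)$. Suppose that $p\ge1$ and $\delta\in(0,1]$ satisfy
\begin{equation}\label{eq:cond}
\frac{\pi(0)}2+\int\pi\Big(\frac{1+\sqrt z}{1+\delta}\Big)\,d\mu_p(z)\le\frac1{1+\delta},
\end{equation}
and put $a=42p/\delta$. Then $\big(\frac12r_k^2+(a+\alpha k)\xi_k\big)^p$ is a supermartingale. Consequently:
\begin{itemize}
\item[(i)] for every $k\ge0$, $\displaystyle\ \Lp{\xi_k}\le\frac{\frac12r_0^2+a\xi_0}{a+\alpha k}$;
\item[(ii)] for every $\rho\in(0,1)$, with probability at least $1-\rho$,
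\[
\xi_k\le\rho^{-1/p}\,\frac{\frac12r_0^2+a\xi_0}{a+\alpha k}\qquad\text{for all }k\ge0 .
\]
\end{itemize}
\end{theorem}

\begin{remark}
Suppose $D(x,h_{[\hS]})\le\frac12\|h_{[\hS]}\|_v^2$ with probability one, as in the serial method. Then $\pi(t)=[1-t]_+$ is a tail profile, and \eqref{eq:cond} holds with $\delta=1$ for every $p$. For $\rho\le1/e$, the choice $p=\log(1/\rho)$ gives the complexity $O\big((r_0^2+\xi_0\log\frac1\rho)/(\alpha\epsilon)\big)$.
\end{remark}

\section{Proof of the main result}\label{sec:proof}

We analyze one step from a fixed $x\in\dom F$. Write $h=h(x)$, $S=\hS$ and $x'=x+h_{[S]}$. Let $\xi,r$ and $\xi',r'$ be the error and the $v$-distance to $x_*$ at $x$ and $x'$. If $\xi=0$, then $h=0$ and both lemmas below are trivial, so we assume $\xi>0$.

\subsection{The predicted decrease}

Define
\[
\Gamma_S=\sum_{i\in S}\Big(\Psi_i(x\ii)-\Psi_i(x\ii+h\ii)-\langle\nabla_if(x),h\ii\rangle\Big),\qquad H_S=\|h_{[S]}\|_v^2,\qquad D_u=D(x,uh_{[S]}).
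\]
Let $\Gamma$ and $H$ be the values for $S=\{1,\dots,n\}$, so that $\Exp\Gamma_S=\alpha\Gamma$. The optimality condition for \eqref{eq:h} is
\begin{equation}\label{eq:opt}
-\nabla_if(x)-v_ih\ii\in\partial\Psi_i(x\ii+h\ii).
\end{equation}
Testing this subgradient at $x\ii$ shows that the $i$th term of $\Gamma_S$ is at least $v_i\|h\ii\|^2$. Hence
\begin{equation}\label{eq:GH}
H_S\le\Gamma_S\le\Gamma .
\end{equation}
Now test \eqref{eq:opt} at $x_*\ii$, sum over $i$, and add $f(x_*)\ge f(x)+\langle\nabla f(x),x_*-x\rangle$. The result is $F_*\ge F(x)-\Gamma+H+\langle h,x-x_*\rangle_v$, so
\begin{equation}\label{eq:fej}
\langle h,x-x_*\rangle_v\le\Gamma-\xi .
\end{equation}
Finally, convexity of $\Psi$ gives $F_*\le F(x+uh_{[S]})\le F(x)-u\Gamma_S+D_u$ for $u\in[0,1]$, and the second inequality is an equality at $u=1$. Thus
\begin{equation}\label{eq:line}
\xi'=\xi-\Gamma_S+D_1,\qquad \xi\ge u\Gamma_S-D_u\quad(0\le u\le1).
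\end{equation}

\subsection{Main technical lemmas}

The first lemma controls the function value. When a step overshoots, a shorter step in the same direction would have decreased $F$. This bounds $\xi$ from below, and so limits the relative increase.

\begin{lemma}\label{lem:val}
If \eqref{eq:cond} holds, then $\Lp{\xi'+\delta D_1}\le\xi$.
\end{lemma}

\begin{proof}
Let $Y=(\xi'+\delta D_1)/\xi\ge0$. By \eqref{eq:line}, \eqref{eq:GH} and \eqref{eq:prof},
\begin{equation}\label{eq:mean}
\xi(\Exp Y-1)=(1+\delta)\Exp D_1-\alpha\Gamma\le\alpha H\big((1+\delta)\pi(0)/2-1\big).
\end{equation}
Fix $z\ge1$ and put $u=1/(1+\sqrt z)$ and $t=(1+\sqrt z)/(1+\delta)$. Then
\[
1+(z-1)u=\sqrt z,\qquad 1+(z-1)u^2=\frac{2\sqrt z}{1+\sqrt z}\le2 ,
\]
and therefore $\frac t2\big(1+\delta+(z-1)u^2\big)\le\sqrt z$. Using \eqref{eq:line} and then $\Gamma_S\ge H_S$,
\begin{align*}
\xi(Y-z)&=(1+\delta)D_1-\Gamma_S-(z-1)\xi\\
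&\le(1+\delta)D_1+(z-1)D_u-\sqrt z\,\Gamma_S\\
&\le(1+\delta)\big(D_1-\tfrac t2H_S\big)+(z-1)\big(D_u-\tfrac t2u^2H_S\big).
\end{align*}
Take positive parts and apply \eqref{eq:prof} to the vectors $h$ and $uh$:
\begin{equation}\label{eq:stop}
\xi\,\Exp[Y-z]_+\le\tfrac\alpha2H\pi(t)\big(1+\delta+(z-1)u^2\big)\le\alpha H(1+\delta)\pi(t).
\end{equation}
By \eqref{eq:mu}, $Y^p\le Y+\int[Y-z]_+\,d\mu_p(z)$. Combining \eqref{eq:mean}, \eqref{eq:stop} and \eqref{eq:cond} gives $\Exp Y^p\le1$.
\end{proof}

The second lemma shows that a multiple of the predicted decrease pays for the fluctuations of the distance. It holds for every uniform sampling and every $v$.

\begin{lemma}\label{lem:dist}
Let $p\ge1$ and $b=21p$. Then
\[
\Lp{\big[\tfrac12r'^2+b(\xi-\Gamma_S)\big]_+}\le\tfrac12r^2+(b-\alpha)\xi .
\]
\end{lemma}

\begin{proof}
Put $\Phi=\frac12r^2+b\xi$ and
\[
\ell=\frac{p\langle h_{[S]},x-x_*\rangle_v}{\Phi},\qquad s=\frac{p^2\Gamma_S}{\Phi},\qquad \bar s=\frac{p^2\Gamma}{\Phi},\qquad w=\frac{\|(x-x_*)_{[S]}\|_v^2}{2\Phi}.
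\]
By uniformity, \eqref{eq:GH}, \eqref{eq:fej} and the Cauchy--Schwarz inequality,
\[
0\le s\le\bar s,\quad \Exp s=\alpha\bar s,\quad 0\le w\le1,\quad \Exp w\le\alpha,\quad \ell^2\le2sw,\quad \Exp\ell\le\alpha\bar s-\frac{\alpha p\xi}{\Phi}.
\]
Let $y=\ell-20s$. We have $\frac12r'^2=\frac12r^2+\langle h_{[S]},x-x_*\rangle_v+\frac12H_S$ and $\frac12H_S\le p\Gamma_S$. Hence
\[
\big[\tfrac12r'^2+b(\xi-\Gamma_S)\big]_+^p\le\Phi^p[1+y/p]_+^p\le\Phi^pe^y .
\]
It suffices to prove
\begin{equation}\label{eq:ey}
\Exp e^y\le1-\alpha p\xi/\Phi ,
\end{equation}
because the right side is at most $(1-\alpha\xi/\Phi)^p$. Since $\ell\le\sqrt{2sw}\le10s+w/20$, we have $y\le w/20-10s\le1$.

Suppose first that $\bar s\le1/80$. Then $y^2\le2\ell^2+800s^2\le14s$. As $e^y\le1+y+y^2$ for $y\le1$, we get $\Exp e^y\le1+\Exp\ell-6\alpha\bar s$, which implies \eqref{eq:ey}.

Suppose now that $\bar s>1/80$. Then we use $e^y\le e^{-10s}+(e^{w/20}-1)$. Bounding these convex functions by their chords on $[0,\bar s]$ and $[0,1]$ gives
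\[
\Exp e^y\le1-\alpha(1-e^{-1/8})+\alpha(e^{1/20}-1)\le1-\alpha/21 .
\]
Since $p\xi/\Phi\le1/21$, this again implies \eqref{eq:ey}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $b=21p$ and $a_k=a+\alpha k$, so that $a_k\ge b+b/\delta$. By \eqref{eq:line}, $\xi-\Gamma_S=\xi'-D_1$. Therefore
\[
\tfrac12r'^2+a_{k+1}\xi'=\Big(\tfrac12r'^2+b(\xi-\Gamma_S)\Big)+\frac b\delta(\xi'+\delta D_1)+\Big(a_{k+1}-b-\frac b\delta\Big)\xi' .
\]
Replace the first term by its positive part and apply Minkowski's inequality. Lemma~\ref{lem:dist} bounds the first term, and Lemma~\ref{lem:val} bounds the other two because $0\le\xi'\le\xi'+\delta D_1$. We obtain
\[
\Lp{\tfrac12r'^2+a_{k+1}\xi'}\le\tfrac12r^2+(a_{k+1}-\alpha)\xi=\tfrac12r^2+a_k\xi .
\]
Applied conditionally at $x=x_k$, this is the supermartingale property, and (i) follows. Part (ii) follows from Ville's inequality: a nonnegative supermartingale $X_k$ with constant $X_0$ satisfies $\Prob(\sup_kX_k>X_0/\rho)\le\rho$.
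\end{proof}

\section{High probability convergence results}\label{sec:hp}

Whenever \eqref{eq:cond} holds, Theorem~\ref{thm:main} shows that with probability at least $1-\rho$,
\begin{equation}\label{eq:K}
\xi_k\le\epsilon\qquad\text{for all }k\ge\frac{42p}{\delta}\cdot\frac{\Delta\,\rho^{-1/p}}{\alpha\epsilon}.
\end{equation}
We now determine how large $p$ can be.

\subsection{Case 1: Step-length independent of the confidence level}

We start with the hypotheses of \cite{TTR} alone.

\begin{corollary}\label{cor:eso}
Suppose $f$ admits an ESO with parameter $v$. Then \eqref{eq:K} holds with $\delta=1/4$ and $p=1+1/(14\log(2/\alpha))$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:prof}(i). The integrand in \eqref{eq:cond} is at most $1$ and vanishes for $z\ge(2/\alpha)^2$. By \eqref{eq:mu} and $p\le e^{p-1}$, the integral is at most $\exp\big((p-1)(1+2\log\frac2\alpha)\big)-1\le e^{1/4}-1<0.3$.
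\end{proof}

Example~\ref{ex:markov} will show that $p-1$ has the right order here. Much more can be said for a given sampling. Fix $n$, $\omega$, a doubly uniform $\hS$ and $\beta\ge\beta_0$. Consider all instances that satisfy Assumption~\ref{as:ps}, are run with $v=\beta L$, and have $\Delta\le1$. Let $K(\epsilon,\rho)$ be the least $K$ such that $\Prob(\xi_K\le\epsilon)\ge1-\rho$ for every one of them.

The relevant random variable is
\[
Z=(1-\eta/\beta)^2 .
\]
It is the factor by which one step multiplies $\frac12(x^{(1)}+\dots+x^{(\omega)})^2$ when this is the objective. Its mean satisfies
\begin{equation}\label{eq:EZ}
1-\Exp Z=\frac{2\lambda}\beta\Big(1-\frac{\beta_0}{2\beta}\Big)>0 .
\end{equation}
If $\emax>2\beta$, then $Z>1$ with positive probability. In that case define $\plo$ and $\pup$ as the roots in $(1,\infty)$ of
\begin{equation}\label{eq:roots}
\Exp Z+2\,\Exp\big[Z^{\plo}-Z\big]_+=1,\qquad \Exp Z^{\pup}=1 .
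\end{equation}
Each left side is convex in the exponent, is below $1$ at exponent $1$, and tends to infinity, so the roots exist and are unique. Since $Z^p\le Z+[Z^p-Z]_+$, we have $\plo\le\pup$.

\begin{theorem}\label{thm:tri}
The following hold for all sufficiently small $\epsilon$ and $\rho$. The thresholds and implied constants depend only on $n,\omega,\hS,\beta$, and in (iii) on $p$.
\begin{itemize}
\item[(i)] If $\emax<2\beta$, then $K(\epsilon,\rho)=O(\epsilon^{-1}\log\frac1\rho)$. This order is attained if $\omega\ge2$ and $\Prob(0<|\hS|<n)>0$.
\item[(ii)] If $\emax=2\beta$, then $K(\epsilon,\rho)=O(\epsilon^{-1}\log^2\frac1\rho)$. This order is attained if $\emax<\omega$.
\item[(iii)] If $\emax>2\beta$, then $K(\epsilon,\rho)=\Omega(\epsilon^{-1}\rho^{-1/\pup})$, and $K(\epsilon,\rho)=O(\epsilon^{-1}\rho^{-1/p})$ for every $p\in[1,\plo)$.
\end{itemize}
\end{theorem}

All three cases occur with the standard step-length. For a $3$-nice sampling and $\omega=4$ we have $\beta_0=1+6/(n-1)$. The dependence on $\rho$ is then of order $\log\frac1\rho$ for $n\le12$, of order $\log^2\frac1\rho$ for $n=13$, and polynomial for $n\ge14$.

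\begin{proof}[Proof of the upper bounds]
We check \eqref{eq:cond} for the profile in Theorem~\ref{thm:prof}(ii) and apply \eqref{eq:K}. This profile has $\pi(0)=\beta_0/\beta\le1$ and $\pi(t)\le[\emax/\beta-t]_+$.

(i) For $\delta=\min\{1,2\beta/\emax-1\}$ the integral vanishes. Take $p=\log(1/\rho)$.

(ii) The integrand is at most $2\delta$ and vanishes for $\sqrt z\ge1+2\delta$. By \eqref{eq:mu} the integral is at most $2\delta pe^{4\delta p}$, which is below $0.3$ for $\delta=1/(10p)$. Take $p=\log(1/\rho)$ again.

(iii) Let $y=\eta/\beta$ and $z\ge1$. Since $y\le y-1+\sqrt z$,
\[
\pi(1+\sqrt z)=\frac\beta\lambda\,\Exp\big(y\,[y-1-\sqrt z]_+\big)\le\frac\beta\lambda\,\Exp[Z-z]_+ .
\]
By \eqref{eq:mu} and \eqref{eq:EZ}, the left side of \eqref{eq:cond} at $\delta=0$ is at most
\[
1-\frac\beta{2\lambda}\Big(1-\Exp Z-2\,\Exp[Z^p-Z]_+\Big).
\]
This is less than $1$ for $p<\plo$. As $\pi$ is continuous and has bounded support, \eqref{eq:cond} holds for some $\delta>0$.
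\end{proof}

\subsection{Lower bounds for Case 1}

All our examples have scalar blocks, start at the unit vector $x_0=e_2$, and have the form
\begin{equation}\label{eq:ex}
F(x)=\tfrac12\langle d,x\rangle^2+\nu|x^{(1)}|+\nu'\sum_{i\ge2}|x\ii| .
\end{equation}
Here $d\in[0,1]^n$ is supported on $\{1,\dots,\omega\}$, $d_2=1$, $0<\nu\le\frac12$ and $\nu'\in\{0,\nu\}$. Assumption~\ref{as:ps} holds with $L_i=1$. We have $x_*=0$, $F_*=0$ and $\Delta\le2\beta$. Replacing $F$ by $F(\sqrt{2\beta}\,\cdot)/(2\beta)$ and $x_0$ by $x_0/\sqrt{2\beta}$ gives an instance with $\Delta\le1$ whose errors are divided by $2\beta$.

Let $s_k=\langle d,x_k\rangle$, so $s_0=1$. By \eqref{eq:opt}, $|\beta h(x_k)\ii+d_is_k|$ is at most the weight of $|x\ii|$ in \eqref{eq:ex}. Hence
\begin{equation}\label{eq:s}
s_{k+1}=W_ks_k+\zeta_k,\qquad W_k=1-\|d_{[S_k]}\|^2/\beta,\qquad |\zeta_k|\le\omega\nu ,
\end{equation}
and $|\zeta_k|\le d_1\nu$ if $\nu'=0$. We first show that a displacement of the first coordinate lasts a long time.

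\begin{lemma}\label{lem:slow}
Suppose $\Exp|W_k|\le m<1$, and put $\kappa=(1-m)/(64\beta)$. Let PCDM be at a point $x$ with
\begin{equation}\label{eq:far}
|x^{(1)}|\ge R/(8\beta),\qquad |\langle d,x\rangle|\le\kappa R
\end{equation}
for some $R>0$. With probability at least $\frac12$, we have $F\ge\nu R/(16\beta)$ at $x$ and at each of the next $K=\lfloor\kappa R/(2\omega\nu)\rfloor$ iterates.
\end{lemma}

\begin{proof}
Count time from $x$. By \eqref{eq:s}, $\Exp|s_k|\le m^k\kappa R+\omega\nu/(1-m)$. Step $k$ moves the first coordinate by at most $|s_k|+\nu$. Its expected total movement in $K$ steps is thus at most $(\kappa R+2\omega\nu K)/(1-m)\le R/(32\beta)$. By Markov's inequality the movement is at most $R/(16\beta)$ with probability at least $\frac12$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\hS$ be doubly uniform, $\beta\ge\beta_0$ and $\emax>2\beta$. There are $c,\nu_0>0$, depending only on $n,\omega,\hS,\beta$, with the following property. For all $\nu\le\nu_0$, $\nu'\in\{0,\nu\}$ and $R\ge1$, PCDM with $v_i=\beta$ on \eqref{eq:ex} with $d=e_1+\dots+e_\omega$ satisfies
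\[
\Prob\Big(\xi_k\ge c\min\{1,\nu R\}\ \text{ for all }k\le cR/\nu\Big)\ge cR^{-2\pup}.
\]
\end{theorem}

\begin{proof}
Here $W_k^2$ has the law of $Z$ and $|W_k|\le\omega$. Lemma~\ref{lem:slow} applies with $m=(\Exp Z)^{1/2}$. Note that $\omega\ge\emax\ge3$.

\emph{Step 1: the residual grows.} We use the Cram\'er--Lundberg change of measure from ruin theory \cite{AA}. Under a new law $\tilde\Prob$, let the $S_k$ be independent, with the probability of each set multiplied by the corresponding value of $Z^{\pup}$. This is a probability law by \eqref{eq:roots}. The convex function $p\mapsto\Exp Z^p$ is below $1$ at $p=1$, so its derivative at $\pup$ is positive. That derivative equals $\tilde\Exp\log Z$.

By the law of large numbers, the products $\Pi_k=W_0\cdots W_{k-1}$ grow exponentially in modulus, $\tilde\Prob$-almost surely. Choose $B\ge1$ with $\tilde\Prob(\sum_{k\ge0}|\Pi_k|^{-1}\le B)\ge\frac12$. Let $T$ be the first $k$ with $|\Pi_k|\ge R$, and let
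\[
E=\Big\{T<\infty,\ \sum_{k\le T}|\Pi_k|^{-1}\le B\Big\}.
\]
Since $|\Pi_T|\le\omega R$,
\[
\Prob(E)=\tilde\Exp\big[|\Pi_T|^{-2\pup}\mathbf 1_E\big]\ge\tfrac12(\omega R)^{-2\pup}.
\]
Require $\nu_0\le1/(2\omega B)$. On $E$, for $k\le T$, \eqref{eq:s} gives
\[
|s_k/\Pi_k-1|=\Big|\sum_{j<k}\zeta_j/\Pi_{j+1}\Big|\le\tfrac12 .
\]
Hence $\xi_k\ge\frac12s_k^2\ge1/(8B^2)$ for $k\le T$, and $R/2\le|s_T|\le2\omega R$.

\emph{Step 2: the residual becomes a displacement.} As $\Exp Z<1$, there is a $j$ with $\Prob(\eta=j)>0$ and $\theta:=|1-j/\beta|<1$. Then $1\le j<2\beta<\omega$. By symmetry, each of the events $\{\eta=j,\ 1\in\hS\}$ and $\{\eta=j,\ 1\notin\hS\}$ has probability at least $q:=\Prob(\eta=j)/\omega$.

On $E$ we have $|h(x_T)^{(1)}|\ge(|s_T|-\nu)/\beta\ge R/(4\beta)$. So one of these two events, applied to $S_T$, yields $|x_{T+1}^{(1)}|\ge R/(8\beta)$. Fix $l\ge1$ with $2\omega\theta^l\le\kappa/2$. Ask that this event occur, and that the next $l-1$ sets have overlap $j$ and omit block $1$. The conditional probability is at least $q^l$. The first coordinate does not move during those $l-1$ steps, and
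\[
|s_{T+l}|\le2\omega R\theta^l+l\omega\nu\le\kappa R,
\]
provided that $\nu_0\le\kappa/(2l\omega)$. Thus $x_{T+l}$ satisfies \eqref{eq:far}.

\emph{Step 3: the return is slow.} Apply Lemma~\ref{lem:slow} at $x_{T+l}$. With overall probability at least $\frac14q^l(\omega R)^{-2\pup}$, we have $\xi_k\ge\min\{1/(8B^2),\nu R/(16\beta)\}$ for all $k\le\kappa R/(2\omega\nu)$.
\end{proof}

\begin{remark}
Fix $\nu=\nu_0$ and $\epsilon<c\nu_0$, and let $R$ grow. On this one problem, at this one accuracy, even the best iterate needs $\Omega(\rho^{-1/(2\pup)})$ iterations. For $\nu'=0$ the levelset contains a line in the direction $e_2-e_3$. The question of \cite{TTR} therefore has a negative answer even if constants may depend on the problem. For $\nu'=\nu$ we have a lasso problem with bounded levelsets. So the rejection step used in \cite[Theorem~12(i)]{TTR} cannot be dropped either.
\end{remark}

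\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:tri}]
For (iii), apply Theorem~\ref{thm:lower} with $R=(c/(2\rho))^{1/(2\pup)}$ and $\nu=4\beta\epsilon/(cR)$. For small $\epsilon,\rho$ we have $R\ge1$, $\nu\le\nu_0$ and $\nu R\le1$. After rescaling, the error is at least $2\epsilon$ up to iteration $c^2R^2/(4\beta\epsilon)$, with probability at least $2\rho$.

For (i) and (ii), let $R$ be a large integer, $\nu'=0$ and $\nu=64\beta^2\epsilon/R$. For small $\epsilon$ we have $\nu R\le1/16$. Below, $q\in(0,1)$ denotes a constant depending only on $\hS$ and $\omega$.

In (i), take $d=e_2+e_1/R$. Then $|W_k|\le1-\mathbf 1_{\{2\in S_k\}}/(2\beta)$, so we may use $m=1-\alpha/(2\beta)$. With probability at least $q^{R^2}$, the first $R^2$ sets contain block $1$ and omit block $2$. Since $(1-R^{-2})^{R^2}\ge\frac14$, \eqref{eq:s} then gives $\frac3{16}\le s_k\le\frac{17}{16}$ for $k\le R^2$. Each of these steps decreases $x^{(1)}$ by at least $(s_k/R-\nu)/\beta\ge1/(8\beta R)$.

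In (ii), take $d=e_1+\dots+e_\omega$ and $m=(\Exp Z)^{1/2}$. With probability at least $q^{R}$, the first $2R$ sets have overlap $2\beta$ and contain block $1$ exactly at the even times. Then $W_k=-1$ in these steps and $|(-1)^ks_k-1|\le\frac18$ for $k\le2R$. Each even step decreases $x^{(1)}$ by at least $1/(8\beta)$.

In both cases $\xi_k\ge1/60$ along the way, and the final point satisfies \eqref{eq:far} once $R\ge2/\kappa$. By Lemma~\ref{lem:slow}, with conditional probability at least $\frac12$ the rescaled error remains at least $2\epsilon$ for $\Omega(R^2/\epsilon)$ further steps. The total probability exceeds $\rho$ for some $R$ of order $\sqrt{\log(1/\rho)}$ in (i), and of order $\log(1/\rho)$ in (ii).
\end{proof}

\begin{example}[Tightness of Corollary~\ref{cor:eso}]\label{ex:markov}
Let $\omega=n\ge6$. Let $\hS$ consist of all blocks with probability $n^{-2}$, and of one uniformly chosen block otherwise. Then $1/n\le\alpha\le2/n$ and $\beta_0\le2$. For $\beta=\beta_0$ we get $\Exp Z^p\ge n^{-2}(n/3)^{2p}$, so
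\[
\pup\le1+\frac{\log3}{\log(n/3)} .
\]
Hence no bound $O(\epsilon^{-1}\rho^{-\gamma})$ with a fixed $\gamma<1$ holds for every ESO, even with constants depending on the sampling. The exponent in \cite[Corollary~9]{TTR} is the best one that is valid for all samplings.
\end{example}

\subsection{Case 2: Step-length chosen for the confidence level}

For $\tau$-nice samplings, the number of controlled moments grows at least linearly with $\beta$.

\begin{theorem}\label{thm:add}
There is an absolute constant $C_0$ with the following property. Let $\hS$ be $\tau$-nice. Suppose Assumption~\ref{as:sp} holds, or Assumption~\ref{as:ps} holds and $\sigma:=\omega$. Let $\rho\in(0,1/e]$ and run PCDM with $v=\beta L$, where $\beta\ge\max\{\beta_\sigma,C_0\log\frac1\rho\}$. Then with probability at least $1-\rho$,
\[
\xi_k\le\frac{e\,n}{\tau k}\Big(\frac\beta2\|x_0-x_*\|_L^2+168\,\xi_0\log\frac1\rho\Big)\qquad\text{for all }k\ge1 .
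\]
\end{theorem}

\begin{proof}
Take $p=\log(1/\rho)$, $\delta=1/4$ and the profile in Theorem~\ref{thm:prof}(iii). The argument of $\pi$ in the integral in \eqref{eq:cond} is at least $8/5$, so the integrand is at most $C_1e^{-\beta(1+\sqrt z)/32}$. Substitute $z=y^2$ and use $y^{2p-3}\le e^{2py}$ for $y\ge1$. If $\beta\ge96p$, the integral is at most
\[
C_1e^{-\beta/32}\Big(p+2p^2\int_1^\infty e^{-py}\,dy\Big)\le3C_1p\,e^{-\beta/32}.
\]
For a large enough absolute $C_0\ge96$, this is at most $0.3$ whenever $p\ge1$ and $\beta\ge C_0p$. Then \eqref{eq:cond} holds, and Theorem~\ref{thm:main}(ii) applies with $a=168p$ and $\rho^{-1/p}=e$.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Comparison of the two exponents}

We use the following consequence of \cite[Theorem~4]{Hoe}: a hypergeometric random variable $X$ satisfies
\begin{equation}\label{eq:hoe}
\Exp e^{uX}\le\exp\big((e^u-1)\Exp X\big)\qquad(u\ge0).
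\end{equation}
Let $I(t)=t\log t-t+1$.

\begin{theorem}\label{thm:exp}
Let $\hS$ be $\tau$-nice and $\beta=\beta_0$.
\begin{itemize}
\item[(i)] If $\min\{\omega,\tau\}>2\beta$, then $\plo\le\pup\le4\plo$.
\item[(ii)] If $\omega/n\to0$, $\tau/n\to0$ and $\omega\tau/n\to\infty$, then both $\plo/\beta$ and $\pup/\beta$ converge to
\[
c_*=\min_{t>2}\frac{I(t)}{2\log(t-1)}=0.921\ldots
\]
\end{itemize}
\end{theorem}

\begin{proof}
Here $\lambda=\omega\tau/n$, $\lambda\le\beta\le1+\lambda$ and $1-\Exp Z=\lambda/\beta$. Put $G(p)=\Exp[Z^p-Z]_+$ for $p\ge1$.

(i) From \eqref{eq:roots}, $G(\plo)=\lambda/(2\beta)\ge\frac14\min\{1,\lambda\}$. Also $1=\Exp Z^{\pup}\ge\Prob(\eta=0)+G(\pup)$, so $G(\pup)\le\Prob(\eta\ge1)\le\min\{1,\lambda\}$. Since $G$ is convex and $G(1)=0$, we get $\pup-1\le4(\plo-1)$.

(ii) In this limit $\beta/\lambda\to1$ and $\beta=o(\min\{\omega,\tau\})$, so the roots are eventually defined. Fix $c\in(0,c_*)$. By \eqref{eq:hoe}, $\Prob(\eta\ge t\beta)\le e^{-\beta I(t)}$ for $t\ge1$. Using the definition of $c_*$ and $I(t)\ge t/6$ for $t\ge2$,
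\[
G(c\beta)\le\sum_{j>2\beta}(j/\beta-1)^{2c\beta}e^{-\beta I(j/\beta)}\le\sum_{j>2\beta}e^{-(1-c/c_*)j/6}\to0 .
\]
As $G(\plo)\to\frac12$, eventually $\plo>c\beta$.

Now fix $c>c_*$, let $t$ attain the minimum, and put $j=\lceil t\beta\rceil$. By Stirling's formula,
\[
\Prob(\eta=j)=\frac{\binom\omega j\binom{n-\omega}{\tau-j}}{\binom n\tau}\ge\frac1{j!}\Big(\frac{(\omega-j)(\tau-j)}n\Big)^j\Big(1-\frac\omega{n-\tau}\Big)^\tau=e^{-\beta(I(t)+o(1))}.
\]
Hence $\Exp Z^{c\beta}\ge(t-1)^{2c\beta}\Prob(\eta=j)\to\infty$, and eventually $\pup<c\beta$.
\end{proof}

The gap is already small for moderate parameters. The least squares experiment of \cite{TTR} has $n=2000$, $\omega=20$ and $\tau=512$. For these values, evaluating \eqref{eq:roots} gives $11<\plo\le\pup<13$. The worst-case factor for that class lies between $\rho^{-1/13}$ and $\rho^{-1/11}$ up to constants, compared with the earlier bound $1/\rho$. We do not know whether the exact exponent is always $1/\pup$.

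\subsection{Comparison of the iteration complexity results}

Consider a $\tau$-nice sampling and write $R_0=\|x_0-x_*\|_L$. Up to absolute constants, the multiple run strategy of \cite[Corollary~11]{TTR} and Theorem~\ref{thm:add} need, respectively,
\[
\frac n{\tau\epsilon}\Big(\beta_\sigma R_0^2\log\tfrac1\rho+\xi_0\log\tfrac1\rho\Big)
\qquad\text{and}\qquad
\frac n{\tau\epsilon}\Big(\big(\beta_\sigma+\log\tfrac1\rho\big)R_0^2+\xi_0\log\tfrac1\rho\Big)
\]
iterations. The distance term improves by a factor of order $\min\{\beta_\sigma,\log\frac1\rho\}$. The new guarantee also covers all later iterates at once and requires no evaluation of $F$.

If $\beta_\sigma\ge C_0\log\frac1\rho$, the standard method needs no change, and its distance term is within a factor $e$ of the one in \eqref{eq:TTR}. The damping that parallel updates already require thus provides confidence levels exponentially close to one in $\beta_\sigma$. We have not optimized the absolute constants, and the value of $C_0$ given by the proof is large. For a specific partially separable problem it is better to check \eqref{eq:cond} directly.

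\appendix

\section{Tail profiles of the Expected Separable Overapproximation}\label{sec:app}

This appendix proves Theorem~\ref{thm:prof}. Throughout, $x$ and $h$ are arbitrary fixed vectors.

\subsection{An arbitrary ESO}

For any $g$, convexity of $D(x,\cdot)$ and the ESO give
\[
D(x,g)\le\Exp D(x,g_{[\hS]}/\alpha)\le\|g\|_v^2/(2\alpha).
\]
Hence $D(x,g)-\frac t2\|g\|_v^2\le(1-\alpha t)D(x,g)$. Put $g=h_{[\hS]}$, take positive parts and use the ESO again. This proves (i).

\subsection{Partially separable functions}

We combine the convexity estimate behind the ESO of \cite{RT16} with the argument of \cite{MN} for sums of dependent variables. Enlarge each $J$ to have exactly $\omega$ elements. Let $\eta_J=|\hS\cap J|$, and let $D_J$ be defined like $D$, with $f_J$ in place of $f$. For $i\in J$ put
\[
g_{J,i}(y)=D_J(x,yU_ih\ii)/y\quad(y>0),\qquad g_{J,i}(0)=0 .
\]
These functions are continuous and nondecreasing. Their sum $g_i=\sum_{J\ni i}g_{J,i}$ satisfies
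\[
g_i(y)=D(x,yU_ih\ii)/y\le\tfrac12yL_i\|h\ii\|^2 .
\]
If $\eta_J\ge1$, then $h_{[\hS\cap J]}$ is the average of the vectors $\eta_JU_ih\ii$ over $i\in\hS\cap J$. By convexity, $D_J(x,h_{[\hS]})\le\sum_{i\in\hS\cap J}g_{J,i}(\eta_J)$, and this also holds when $\eta_J=0$. With $b_i=\frac t2\beta L_i\|h\ii\|^2$ we obtain
\[
\Big[D(x,h_{[\hS]})-\tfrac t2\|h_{[\hS]}\|_v^2\Big]_+\le\sum_{i\in\hS}\Big[\sum_{J\ni i}g_{J,i}(\eta_J)-b_i\Big]_+ .
\]
The $i$th term vanishes if $g_i(\omega)\le b_i$. Otherwise choose $y_i$ with $g_i(y_i)=b_i$, and bound the term by $\sum_{J\ni i}[g_{J,i}(\eta_J)-g_{J,i}(y_i)]_+$. Given $i\in\hS$, each such $\eta_J$ has the law of $\eta^*$. The conditional expectation of the term is therefore at most
\[
\Exp\sum_{J\ni i}\big[g_{J,i}(\eta^*)-g_{J,i}(y_i)\big]_+=\Exp[g_i(\eta^*)-b_i]_+\le\tfrac12v_i\|h\ii\|^2\,\Exp[\eta^*/\beta-t]_+ .
\]
The equality holds because the differences are either all nonnegative or all nonpositive. Multiplying by $\Prob(i\in\hS)=\alpha$ and summing over $i$ proves (ii).

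For a $\tau$-nice sampling, $\eta^*-1$ is hypergeometric with mean $\beta_0-1\le\beta$. Using $[y]_+\le2e^{y/4}$, \eqref{eq:hoe} and $e^{1/4}-1<0.285$, we get
\[
\pi(t)\le2\exp\big(\tfrac14+0.285\beta-0.25\beta t\big).
\]
This proves (iii) under Assumption~\ref{as:ps}.

\subsection{Functions with a spectral bound}

It remains to prove (iii) under Assumption~\ref{as:sp}. Rescale the blocks so that $L_i=1$. With $\vartheta=(\tau-1)/(n-1)$,
\[
\Exp\big[h_{[\hS]}^TMh_{[\hS]}\big]=\alpha(1-\vartheta)\sum_i(h\ii)^TM_{ii}h\ii+\alpha\vartheta\,h^TMh\le\alpha\beta_\sigma\|h\|^2 .
\]
This is the ESO of \cite{Hydra}, and it allows us to take $\pi\le1$.

Write $M=A^TA$ with $A=[A_1,\dots,A_n]$, and let $Q_i=A_iA_i^T$. Then $0\preceq Q_i\preceq I$ and $\sum_iQ_i\preceq\sigma I$. For $y\ge0$ the function
\[
\varphi_y(m)=\Big[\Big\|\sum_im_iA_ih\ii\Big\|^2-y\sum_im_i\|h\ii\|^2\Big]_+
\]
is convex in $m\in\R^n$. The left side of \eqref{eq:prof} is at most $\frac12\Exp\varphi_{\beta t}(\mathbf 1_{\hS})$.

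\paragraph{Reduction to Poisson counts.}
Let $m_1,\dots,m_n$ be independent Poisson variables with mean $\alpha$. Condition on $\sum_im_i=j$, where $0.9\tau\le j\le\tau$, and extend the support of $m$ uniformly at random to a set $S$ of size $\tau$. By symmetry, $S$ is $\tau$-nice and $\Exp[m\mid S]=(j/\tau)\mathbf 1_S$. Jensen's inequality gives
\[
\Exp\varphi_y(\mathbf 1_{\hS})\le\Exp\Big[\varphi_y\big(\tfrac\tau jm\big)\,\Big|\,\textstyle\sum_im_i=j\Big]\le\big(\tfrac{10}9\big)^2\,\Exp\Big[\varphi_{0.9y}(m)\,\Big|\,\textstyle\sum_im_i=j\Big].
\]
The sum $\sum_im_i$ is Poisson with mean $\tau$. Its probability of lying in $[0.9\tau,\tau]$ is positive for each $\tau$ and tends to $\frac12$. Averaging over $j$ therefore yields, for an absolute constant $C$,
\begin{equation}\label{eq:poi}
\Exp\varphi_y(\mathbf 1_{\hS})\le C\,\Exp\varphi_{0.9y}(m).
\end{equation}

\paragraph{Moments.}
Let $\hat A$ and $\hat h$ consist of $m_i$ copies of $A_i$ and of $h\ii$, for each $i$, and put $\hat M=\hat A^T\hat A$. Let $X$ be Poisson with mean $\alpha\sigma$. We claim that
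\begin{equation}\label{eq:mom}
\Exp\big[\hat h^T\hat M^j\hat h\big]\le\alpha\|h\|^2\,\Exp(1+X)^j\qquad(j\ge0).
\end{equation}
This is an equality for $j=0$. For $j\ge1$,
\[
\hat h^T\hat M^j\hat h=\sum_{i_0,\dots,i_j}m_{i_0}\cdots m_{i_j}\,\big\langle A_{i_j}h^{(i_j)},\,Q_{i_{j-1}}\cdots Q_{i_1}A_{i_0}h^{(i_0)}\big\rangle .
\]
Every cumulant of $m_i$ equals $\alpha$. The moment--cumulant formula shows that the expectation is $\sum_P\alpha^{|P|}T_P$. Here $P$ runs over the partitions of $\{0,\dots,j\}$, and $T_P$ is the sum of the inner products over all index sequences that are constant on each class of $P$.

We bound $T_P$ by an iterated Cauchy--Schwarz argument, as is done for noncommutative Khintchine inequalities \cite{Buc}. Read the positions from $0$ to $j$. A class opens at its first position and closes at its last, when we sum over its index. The partial product is then a family of vectors indexed by the open classes, which we measure in the Euclidean norm of the direct sum. At an interior position there are four possibilities.
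\begin{itemize}
\item A class opens. The map $g\mapsto(Q_ig)_i$ has norm at most $\sqrt\sigma$, since $\sum_iQ_i^2\preceq\sigma I$.
\item A class closes. The map $(g_i)_i\mapsto\sum_iQ_ig_i$ is the adjoint of the previous one.
\item A singleton class opens and closes. The map $\sum_iQ_i$ has norm at most $\sigma$.
\item A class stays open. The map $(g_i)_i\mapsto(Q_ig_i)_i$ has norm at most $1$.
\end{itemize}
At position $0$ we start from $(A_ih\ii)_i$, of norm at most $\|h\|$, or from $Ah$, of norm at most $\sqrt\sigma\|h\|$, if the class is a singleton. At position $j$ we take an inner product with one of the same two objects. So each of the $2|P|$ openings and closings costs $\sqrt\sigma$, except the first opening and the last closing, which cost $\|h\|$. Thus $|T_P|\le\sigma^{|P|-1}\|h\|^2$. Now \eqref{eq:mom} follows from
\[
\sum_P(\alpha\sigma)^{|P|}=\Exp X^{j+1}=\alpha\sigma\,\Exp(1+X)^j .
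\]

\paragraph{Conclusion.}
We have $\varphi_y(m)=[\hat h^T(\hat M-yI)\hat h]_+\le2e^{-y/4}\,\hat h^Te^{\hat M/4}\hat h$. Also $\alpha\sigma\le\beta$, because $\beta_\sigma-\alpha\sigma=\frac{(n-\sigma)(n-\tau)}{n(n-1)}\ge0$. Summing \eqref{eq:mom} over the exponential series and using \eqref{eq:poi},
\[
\Exp\varphi_{\beta t}(\mathbf 1_{\hS})\le2C\alpha\|h\|^2\exp\big(\tfrac14+0.285\beta-0.225\beta t\big).
\]
For $t\ge8/5$ we have $0.285-0.225t\le-t/25$. Since $\|h\|^2\le\|h\|_v^2$, this proves (iii). \qed

\end{document}
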